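# A worst-case sampling law and the $\sqrt{\log m}$ approximation threshold for probabilistic $\mathcal D$-stability with known means and variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a nominally $\mathcal D$-stable matrix whose entries are polynomials in $m$ independent real parameters. Only the means of the parameters and bounds on their variances are known. The stability margin at risk $\varepsilon$ is the largest scaling of the deviations from the mean for which the matrix is $\mathcal D$-stable with probability at least $1-\varepsilon$ under every compatible law. We compare this worst case with a single experiment, in which the deviations follow Student's law with two degrees of freedom.

For $\varepsilon\le1/32$ and any open semialgebraic region $\mathcal D$, the comparison gives a randomized algorithm, polynomial in the input size and $1/\varepsilon$, with approximation factor $56\sqrt{\log(1+m/(2\varepsilon))}$. It approximates the margin in which stability must also survive a common complex gain of modulus at most one on the deviations. This margin never exceeds the ordinary one, and equals it for Schur stability of homogeneous matrices. For bounded regions whose closure has connected complement, the complex gain can be traded for any fixed enlargement of the region, at an extra factor depending only on the regions and the degree.

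The order $\sqrt{\log m}$ is optimal for fixed $\varepsilon$: already for Schur stability of linear pencils, approximation within $\sqrt{\varepsilon\log m}/100$ is NP-hard. If independence is dropped, or a bounded support is prescribed, approximation within any power of $\log m$ is NP-hard.

## 1 Introduction

### 1.1 Motivations

Two uncertain gains in a discrete-time loop give the state matrix
$$
\begin{bmatrix}0&\rho_1/2\\ \rho_2/2&0\end{bmatrix},
$$
which is Schur stable exactly when $|\rho_1\rho_2|<4$. Suppose that $\rho_1,\rho_2$ are independent, with zero mean and unit variance. A simulation with uniformly distributed gains never finds an unstable loop. Yet if each gain equals $2$ or $-2$ with probability $1/8$ each, and is zero otherwise, the loop is unstable with probability $1/16$. By Markov's inequality this is the worst case.

The example shows the difficulty with the two available approaches to probabilistic robustness. Simulation handles many parameters, but its answer depends on a law that the designer does not know. Optimizing over all laws with given moments, as Piga and Benavoli do [1], gives a reliable answer, but the resulting semidefinite programs are expensive. An example with four parameters in [1] takes more than an hour. It is natural to ask whether one sampling law can stand in for the worst case in all stability problems, and how accurate any efficient method can be.

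### 1.2 Contribution

We answer both questions for independent parameters with known means and bounded variances, and no prescribed support. To each deviation $z$ from the nominal parameters we attach a number $\kappa(z)$. It is the reciprocal of the smallest modulus of a complex gain $t$ for which $tz$ destabilizes the matrix. Instability at $z$ implies $\kappa(z)\ge1$.

1. **A worst-case law.** Let $T$ have independent Student components with two degrees of freedom. For every $\rho$ with independent centered components of variance at most one,
$$
\Pr(\kappa(\rho)\ge1)\le\Pr(\kappa(21T)>1),
$$
provided that the right side is at most $1/4$ (Theorem 2). The constant does not depend on the number of parameters, the size or degree of the matrix, or the open region $\mathcal D$. The proof starts from a sharp inequality that bounds a second moment by a geometric mean (Theorem 1).

2. **An approximation algorithm.** For semialgebraic $\mathcal D$ and $\varepsilon\le1/32$, the margin defined by $\kappa$ can be approximated within $O(\sqrt{\log(m/\varepsilon)})$ in randomized time polynomial in the input size and $1/\varepsilon$ (Theorem 3). For Schur stability of homogeneous matrices this is the ordinary margin. For general matrices, and bounded regions whose closure has connected complement, a corresponding statement holds for the ordinary margin if the region may be slightly enlarged (Theorem 4). Some such slack is necessary (Proposition 1).

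3. **A matching lower bound.** For fixed $\varepsilon\le1/2$, the Schur stability margin of a linear pencil is NP-hard to approximate within a constant multiple of $\sqrt{\log m}$ (Theorem 5). Without independence, or with a prescribed box as support, it is NP-hard to approximate within any power of $\log m$ (Theorem 6).

### 1.3 Related works

The worst-case probability of $\mathcal D$-instability under moment information was introduced in [1], with a compact support and arbitrary dependence, and bounded there by a semidefinite hierarchy. General moment bounds and their complexity are treated in [2], and [3] is a recent application to finite-horizon safety. We use the polynomial matrices and the general regions of [1], with a different class of laws. Theorem 6 shows that the class in [1] does not admit our approximation factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Randomized methods [4,5] estimate the probability of stability under a given law. The closest precedent for a worst-case law is the uniformity principle of Barmish and Lagoa [6]. It concerns symmetric unimodal laws on a box and convex symmetric sets, and was extended to even quasi-concave functions in [7]. Sets of stabilizing parameters are in general neither convex nor symmetric.

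For one variable with known mean and variance, Scarf's bound [8] identifies a Student law with two degrees of freedom as the envelope for *convex* functions; see [9, Theorem 1.10.7] and [10]. Theorem 1 is an analogue for subharmonic functions. It applies to eigenvalues through Vesentini's theorem [11, Theorem 6.4.2]. Control of the spectral radius from second moments alone, through the characteristic polynomial, appears in [12] for large matrices with i.i.d. entries.

Deterministic robust stability is NP-hard [13,14], and the real structured singular value is hard to approximate [15]. Our lower bound starts from the Label Cover theorem of Dinur and Steurer [16], which builds on [17]. It uses Hadamard codes, a list-decoding argument of the kind used in [18], and Valiant's passage from formulas to graphs [19]. The ingredient specific to our problem is the encoding of a symbol by the scale at which a random variable carries its variance. To our knowledge, neither the comparison inequalities nor the approximation threshold were known.

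### 1.4 Paper organization

Sections 2 and 3 fix the notation and define the margins. Section 4 proves the comparison inequalities, and Section 5 turns them into an algorithm. Section 6 contains the lower bounds. Two standard technical arguments are given in the appendix.

## 2 Notation

The spectral radius is denoted by $\operatorname{spr}$, and $\log^+=\max(\log,0)$. Arithmetic and geometric means over a finite index set are written $\operatorname{avg}$ and $\operatorname{gm}$. A function $\mathbb C^m\to[-\infty,\infty)$ is *plurisubharmonic* if it is upper semicontinuous and is subharmonic, or identically $-\infty$, on each complex line. Vesentini's theorem states that $\log\operatorname{spr}M(z)$ is plurisubharmonic whenever the matrix $M(z)$ is holomorphic.

The vector $\zeta\in\mathbb C^m$ has independent *complex Cauchy* components
$$
\zeta_i=g_i/\sqrt{\xi_i}. \tag{1}
$$
Here $g_i$ is a standard complex Gaussian with $\mathbb E|g_i|^2=1$, and $\xi_i$ is an independent exponential variable of mean one. Thus $\zeta_i$ is rotation invariant and $\Pr(|\zeta_i|>r)=1/(1+r^2)$. Averaging first over the phase gives
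$$
\mathbb E\log|\zeta_i-w|=\mathbb E\log\max(|\zeta_i|,|w|)=\tfrac12\log(1+|w|^2). \tag{2}
$$
The vector $T=\sqrt2\operatorname{Re}\zeta$ has independent Student components with two degrees of freedom, each with density $(2+t^2)^{-3/2}$.

A number $\hat r$ *approximates $r$ within a factor $F$* if $\hat r\le r\le F\hat r$.

## 3 Problem setting

### 3.1 Uncertainty description

Let $A(\rho)$ be an $n\times n$ matrix of polynomials of degree at most $d\ge1$ in $\rho\in\mathbb R^m$. The means and standard deviations of the parameters can be absorbed into $A$ by an affine change of variables. We therefore work with the class
$$
\mathcal P=\{\rho:\ \rho_1,\dots,\rho_m\text{ are independent},\ \ \mathbb E\rho_i=0,\ \ \mathbb E\rho_i^2\le1\}.
$$

### 3.2 Probabilistic stability margins

Let $\mathcal D\subsetneq\mathbb C$ be open. A matrix is *$\mathcal D$-stable* if its spectrum lies in $\mathcal D$. We assume throughout that $A(0)$ is $\mathcal D$-stable. Define
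$$
p_{\mathcal D}(r)=\sup_{\rho\in\mathcal P}\Pr\big(A(r\rho)\text{ is not }\mathcal D\text{-stable}\big),\qquad
r_{\mathcal D}(\varepsilon)=\sup\{r\ge0:p_{\mathcal D}(r)\le\varepsilon\}.
$$
We call $r_{\mathcal D}(\varepsilon)$ the *ordinary margin*. For $z\in\mathbb C^m$, let
$$
\tau(z)=\inf\{|t|:\ t\in\mathbb C,\ A(tz)\text{ is not }\mathcal D\text{-stable}\}\in(0,\infty],\qquad \kappa(z)=1/\tau(z).
$$
We write $\kappa_{\mathcal D}$ when the region needs to be shown. The *complex-gain margin* $r^{\mathbb C}_{\mathcal D}(\varepsilon)$ is defined by
$$
p^{\mathbb C}_{\mathcal D}(r)=\sup_{\rho\in\mathcal P}\Pr(\kappa(r\rho)\ge1),\qquad
r^{\mathbb C}_{\mathcal D}(\varepsilon)=\sup\{r\ge0:p^{\mathbb C}_{\mathcal D}(r)\le\varepsilon\}.
$$
The parameters remain real in this definition. Only the common scalar $t$ is complex.

Both $p_{\mathcal D}$ and $p^{\mathbb C}_{\mathcal D}$ are nondecreasing, since $s\rho\in\mathcal P$ for $\rho\in\mathcal P$ and $0\le s\le1$. Moreover $p_{\mathcal D}\le p^{\mathbb C}_{\mathcal D}$, so $r^{\mathbb C}_{\mathcal D}\le r_{\mathcal D}$. If $\mathcal D$ is the open unit disc and $A$ is homogeneous of degree $d$, then $\kappa=(\operatorname{spr}A)^{1/d}$ and the two margins coincide.

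**Problem 1.** Given $A$, $\mathcal D$ and $\varepsilon$, approximate these margins.

**Example 1.** Let $A(\rho)$ be the weighted adjacency matrix of a directed ring with gains $\rho_1,\dots,\rho_m$, and let $\mathcal D$ be the unit disc. Then $\kappa(z)=|z_1\cdots z_m|^{1/m}$, and the stable set is not convex for $m\ge2$. For $0<r\le1$, Markov's inequality gives $p_{\mathcal D}(r)\le r^{2m}$. Equality holds for symmetric gains that have modulus $1/r$ with probability $r^2$ and vanish otherwise. Both margins equal $\varepsilon^{1/(2m)}$. ■

The following lemma contains all the information about $A$ and $\mathcal D$ that Section 4 uses.

**Lemma 1.** *The function $\kappa$ is continuous, $\kappa(tz)=|t|\kappa(z)$ for $t\in\mathbb C$, and $\log\kappa$ is plurisubharmonic.*

*Proof.* Homogeneity follows from the definition. For $\lambda\notin\mathcal D$, write
$$
\frac{\det(\lambda I-A(z))}{\det(\lambda I-A(0))}=1+\sum_{k=1}^{nd}f_k(\lambda,z),
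$$
with $f_k$ homogeneous of degree $k$ in $z$. The numerator of $f_k$ has degree less than $n$ in $\lambda$. Hence $f_k$ extends continuously, by zero, to $\lambda=\infty$.

Let $\kappa_\lambda(z)$ be the largest modulus of a root of $y^{nd}+\sum_kf_k(\lambda,z)y^{nd-k}$. For finite $\lambda$, the nonzero roots are the numbers $1/t$ for which $\lambda$ is an eigenvalue of $A(tz)$. Therefore $\kappa=\max_\lambda\kappa_\lambda$, where $\lambda$ ranges over the compact subset $\mathcal D^c\cup\{\infty\}$ of the Riemann sphere. Since $\kappa_\lambda(z)$ is jointly continuous, $\kappa$ is continuous.

Each $\log\kappa_\lambda$ is plurisubharmonic, by Vesentini's theorem applied to a companion matrix. The submean inequality passes to the maximum. ∎

## 4 A worst-case law for $\mathcal D$-stability analysis

### 4.1 Comparing moments

We use the Riesz representation in the following form, proved in Appendix A.

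**Lemma 2.** *Let $u\not\equiv-\infty$ be subharmonic on $\mathbb C$, with $u(z)\le C+d\log(1+|z|)$. There is a positive measure $\mu$ of mass at most $d$ such that*
$$
u(z)=\mathbb Eu(\zeta_1)+\int\log\frac{|z-w|}{\sqrt{1+|w|^2}}\,d\mu(w). \tag{3}
$$

**Theorem 1.** *Let $v:\mathbb C^m\to\mathbb R$ be continuous, bounded below and subharmonic in each variable, with $v(z)\le C+\sum_i\log(1+|z_i|)$. Then, for every $\rho\in\mathcal P$,*
$$
\mathbb E\,e^{2v(\rho)}\le e^{2\,\mathbb Ev(\zeta)}. \tag{4}
$$
*In particular,*
$$
\sup_{\rho\in\mathcal P}\mathbb E\,\kappa(\rho)^2\le\exp\mathbb E\log\kappa(\zeta)^2. \tag{5}
$$

*Proof.* First let $m=1$, and apply Lemma 2 with $d=1$. Complete $\mu$ to a probability measure by an atom at which the integrand in (3) is set to zero. Jensen's inequality gives
$$
e^{2v(z)-2\mathbb Ev(\zeta_1)}\le1-\mu(\mathbb C)+\int\frac{|z-w|^2}{1+|w|^2}\,d\mu(w).
$$
Since $\mathbb E|\rho_1-w|^2\le1+|w|^2$, the right side has expectation at most one at $z=\rho_1$. This proves (4) for $m=1$.

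For general $m$, put $v_i(z_1,\dots,z_i)=\mathbb Ev(z_1,\dots,z_i,\zeta_{i+1},\dots,\zeta_m)$. By dominated convergence and Fubini's theorem, $v_i$ satisfies the hypotheses on $v$. The case $m=1$ gives
$$
\mathbb E\big[e^{2v_i(\rho_1,\dots,\rho_i)}\mid\rho_1,\dots,\rho_{i-1}\big]\le e^{2v_{i-1}(\rho_1,\dots,\rho_{i-1})}.
$$
Iterating from $v_m=v$ to $v_0=\mathbb Ev(\zeta)$ proves (4).

By Lemma 1, $\kappa(z)\le C\|z\|$, so $v=\log\max(\kappa,a)$ satisfies the hypotheses for every $a>0$. Letting $a\downarrow0$ gives (5). ∎

**Example 2.** For the ring of Example 1, equation (2) gives $\mathbb E\log\kappa(\zeta)=0$. Random signs attain equality in (5), for every $m$. Taking $v=\log\max(|z_1\cdots z_m|,a)$ in (4), letting $a\downarrow0$ and applying Markov's inequality recovers the exact bound $p_{\mathcal D}(r)\le r^{2m}$. ■

### 4.2 Comparing probabilities

Inequality (5) already gives the certificate $p_{\mathcal D}(r)\le r^2\exp\mathbb E\log\kappa(\zeta)^2$. Two further steps give a bound that is also accurate at small risk. The first replaces a logarithmic mean by a probability.

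**Lemma 3.** *Let $a>0$ and suppose that $Q=\Pr(\kappa(\zeta)>a/2)<1$. Then*
$$
\mathbb E\log^+\frac{\kappa(\zeta)}a\le\frac{Q\log2}{1-Q}.
$$

*Proof.* Put $f=\log^+(\kappa/a)$ and $G=\mathbb Ef(\zeta)<\infty$. Let $\zeta'$ be an independent copy of $\zeta$.

For fixed $z,z'$, the mean of $f(z+wz')$ over $|w|=1$ is at least $f(z)$. It is also at least $f(z')$, because $f(z+wz')=f(\bar wz+z')$ when $|w|=1$. By rotation invariance,
$$
\mathbb E\max(f(\zeta),f(\zeta'))\le\mathbb Ef(\zeta+\zeta'). \tag{6}
$$

By (1), $\zeta_i+\zeta_i'$ has the law of $g_i(1/\xi_i+1/\xi_i')^{1/2}$. We have $1/\xi_i+1/\xi'_i\le2/\min(\xi_i,\xi_i')$, and the last variable has the law of $4/\xi_i$. Hence $|\zeta_i+\zeta_i'|$ is stochastically smaller than $2|\zeta_i|$. Both $\zeta+\zeta'$ and $2\zeta$ have independent rotation-invariant components, and the mean of $f$ over a torus is nondecreasing in each radius. Consequently
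$$
\mathbb Ef(\zeta+\zeta')\le\mathbb Ef(2\zeta)\le G+Q\log2. \tag{7}
$$

Finally, $\mathbb E\min(f(\zeta),f(\zeta'))\le G\Pr(f(\zeta')>0)\le GQ$. The left side of (6) is therefore at least $(2-Q)G$. Combining this with (7) proves the lemma. ∎

The second step returns to real samples.

**Lemma 4.** *For $s>0$, $\ \Pr(\kappa(\zeta)>s)\le2\Pr(\kappa(T)>\sqrt2\,s/4)$.*

*Proof.* Fix $z$ with $\kappa(z)>0$, and apply Lemma 2, with $d=1$, to $u(y)=\log\kappa(z+y\bar z)$. Let $\bar u\ge u(0)$ be the mean of $u$ on the unit circle. On that circle,
$$
u(y)-\bar u=\int\log\frac{|y-w|}{\max(1,|w|)}\,d\mu(w)\le\log2.
$$
The function $\bar u+\log2-u$ is thus nonnegative on the circle, with mean $\log2$. By Markov's inequality, $u\ge\bar u-\log2\ge u(0)-\log2$ on at least half of the circle.

Since $\kappa(\operatorname{Re}(e^{-i\theta}z))=\frac12\kappa(z+e^{2i\theta}\bar z)$, it follows that $\kappa(\operatorname{Re}(e^{-i\theta}z))\ge\kappa(z)/4$ for at least half of the angles $\theta$. Take $z=\zeta$, and observe that $\operatorname{Re}(e^{-i\theta}\zeta)$ has the law of $T/\sqrt2$ for each $\theta$. ∎

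**Theorem 2.** *Let $b>0$ and suppose that $q=\Pr(\kappa(T)>b)\le1/4$. Then, for every $t>\sqrt{32}$,*
$$
\sup_{\rho\in\mathcal P}\Pr(\kappa(\rho)\ge tb)\le\frac{384\,q}{t^2-32}. \tag{8}
$$
*In particular,*
$$
p_{\mathcal D}(r)\le p^{\mathbb C}_{\mathcal D}(r)\le\Pr(\kappa(21rT)>1)
$$
*whenever the last probability is at most $1/4$.*

*Proof.* Put $a=4\sqrt2\,b$ and $f=\log^+(\kappa/a)$. Lemma 4 gives $\Pr(\kappa(\zeta)>a/2)\le2q\le1/2$. Lemma 3 then gives $\mathbb Ef(\zeta)\le4q\log2$. By Theorem 1, and by convexity of $2^{8q}$ on $[0,1/4]$,
$$
\mathbb E\big[e^{2f(\rho)}-1\big]\le2^{8q}-1\le12q.
$$
The variable on the left is nonnegative, and is at least $t^2/32-1$ when $\kappa(\rho)\ge tb$. This proves (8). For the last assertion take $t=21$ and $b=1/(21r)$. ∎

**Remark 1.** The only properties of $\rho$ used in Theorems 1 and 2 are
$$
\mathbb E[\rho_i\mid\rho_1,\dots,\rho_{i-1}]=0,\qquad\mathbb E[\rho_i^2\mid\rho_1,\dots,\rho_{i-1}]\le1 .
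$$
Both theorems therefore hold for this larger class.

## 5 Approximating the margins through sampling

For statements about running time, $A$ has rational coefficients, and $\mathcal D^c$ is a Boolean combination of polynomial inequalities in $(\operatorname{Re}\lambda,\operatorname{Im}\lambda)$ with rational coefficients. Degrees are written in unary.

### 5.1 Computing the complex-gain margin

**Algorithm.** Given a risk $\varepsilon$ and a confidence parameter $\beta\in(0,1)$:

1. Draw $K=\lceil14\varepsilon^{-1}\log(2/\beta)\rceil$ independent copies of $T$.
2. Compute $\tau$ at each sample, and let $\hat\tau$ be the $\lceil6\varepsilon K\rceil$-th smallest value.
3. Return $\hat r=\hat\tau/56$.

To run in finite precision, the algorithm samples a rational vector $\tilde T$ in place of $T$. Appendix B constructs $\tilde T$ so that
$$
|\Pr(\tau(\tilde T)\le r)-\Pr(\tau(T)\le r)|\le\varepsilon\quad\text{for all }r, \tag{9}
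$$
and shows that $\tau(\tilde T)$ can be computed exactly in polynomial time. Put
$$
\Lambda=\sqrt{\log\big(1+m/(2\varepsilon)\big)}.
$$

**Theorem 3.** *Let $0<\varepsilon\le1/32$, and let $\mathcal D$ be open and semialgebraic. The algorithm runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\beta)$. With probability at least $1-\beta$,*
$$
\hat r\le r^{\mathbb C}_{\mathcal D}(\varepsilon)\le56\,\Lambda\,\hat r .
$$
*In particular $\hat r\le r_{\mathcal D}(\varepsilon)$. For Schur stability of a homogeneous matrix, both inequalities hold for $r_{\mathcal D}(\varepsilon)$.*

*Proof.* Let $r_1,r_2\in(0,\infty]$ be the smallest values at which the distribution function of $\tau(\tilde T)$ reaches $5\varepsilon$ and $7\varepsilon$. A sample is smaller than $r_1$ with probability at most $5\varepsilon$, and is at most $r_2$ with probability at least $7\varepsilon$. By the Chernoff bounds, $r_1\le\hat\tau\le r_2$ except with probability at most $e^{-\varepsilon K/11}+e^{-\varepsilon K/14}\le\beta$. Fix such a value of $\hat\tau$. By (9),
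$$
\Pr(\tau(T)<\hat\tau)\le8\varepsilon,\qquad\Pr(\tau(T)\le\hat\tau)\ge4\varepsilon. \tag{10}
$$

Let $0<r\le\hat r$ be finite. Apply (8) with $b=1/(56r)$ and $t=56$. By (10), $q\le8\varepsilon\le1/4$, so
$$
p^{\mathbb C}_{\mathcal D}(r)\le\frac{3072}{3104}\,\varepsilon<\varepsilon.
$$
This proves the first inequality. If $\hat\tau=\infty$, the proof is complete.

Otherwise let $B=\sqrt{m/\varepsilon}$ and $T_i'=T_i\mathbf 1_{\{|T_i|\le B\}}$. We have
$$
\Pr(|T_i|>B)=1-\frac B{\sqrt{2+B^2}}\le\frac1{B^2},\qquad
\mathbb E(T'_i)^2\le2\int_0^B\frac{t\,dt}{2+t^2}=\Lambda^2.
$$
Hence $T'/\Lambda\in\mathcal P$ and $\Pr(T'\ne T)\le\varepsilon$. By (10),
$$
p^{\mathbb C}_{\mathcal D}(\Lambda\hat\tau)\ge\Pr(\tau(T')\le\hat\tau)\ge3\varepsilon. \tag{11}
$$
Thus $r^{\mathbb C}_{\mathcal D}(\varepsilon)\le\Lambda\hat\tau=56\Lambda\hat r$. ∎

### 5.2 Removing the complex gain

Let $\mathcal D\subset\mathcal D'$ be open regions and $0<\eta\le1$. We call them *$\eta$-separated* if there is a polynomial $\psi$ of degree $k\ge1$ with
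$$
|\psi|\le1\ \text{ on }\mathcal D,\qquad|\psi|\ge e^{k\eta}\ \text{ outside }\mathcal D'.
$$
The centered discs of radii $1$ and $e^\eta$ are an example. More generally, suppose that $\overline{\mathcal D}$ is compact with connected complement and that $\mathcal D'\supset\overline{\mathcal D}$. Hilbert's lemniscate theorem [11, Theorem 5.5.8] states that such a polynomial then exists for some $\eta>0$. This covers all bounded convex pole-placement regions.

The next lemma shows that a violation of $\mathcal D'$ at one complex gain forces violations of $\mathcal D$ at many real gains. It is a minimum-modulus estimate of Beurling's type [20], for which we give a direct proof.

**Lemma 5.** *There is an absolute constant $C$ with the following property. If $\mathcal D,\mathcal D'$ are $\eta$-separated and $L=(2d/\eta)^C$, then $p^{\mathbb C}_{\mathcal D'}(r)\le2p_{\mathcal D}(Lr)$ for all $r\ge0$.*

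*Proof.* Fix $x\in\mathbb R^m$ with $\kappa_{\mathcal D'}(x)\ge1$, and put
$$
u(t)=k^{-1}\log^+\operatorname{spr}\psi(A(tx)).
$$
This function satisfies the hypotheses of Lemma 2. It is at least $\eta$ at some point of the closed unit disc, and it vanishes whenever $A(tx)$ is $\mathcal D$-stable. With $\mu$ as in (3), define
$$
\phi(s)=\mathbb Eu(\zeta_1)+\int\log\frac{s+|w|}{\sqrt{1+|w|^2}}\,d\mu(w),\qquad s\ge1.
$$
Then $\phi$ is nondecreasing, $\phi(1)\ge\eta$, and $\phi(s)\le\phi(1)+d\log s$. At any $s\ge1$ with $u(s)=0$,
$$
\phi(s)=\phi(s)-u(s)\le\int\log\frac{s+|w|}{\big|s-|w|\big|}\,d\mu(w). \tag{12}
$$

There is an absolute constant $C_0$ such that, for all $R>0$ and $a\ge0$,
$$
\int_R^{eR}\log\frac{s+a}{|s-a|}\,\frac{ds}s\le C_0\log\frac{eR+a}{R+a}. \tag{13}
$$
To see this, scale to $R=1$. The integral and the logarithm on the right are continuous in $a$, the latter is positive, and both are of exact order $1/a$ at infinity.

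Let $\ell_j\le1$ be the measure, with respect to $ds/s$, of the zeros of $u$ in $[e^j,e^{j+1}]$. Integrating (12) over these zeros and using (13) gives
$$
\ell_j\,\phi(e^j)\le C_0\big(\phi(e^{j+1})-\phi(e^j)\big).
$$
Hence $\phi(e^{j+1})\ge\phi(e^j)\exp(\ell_j/(C_0+1))$. For every positive integer $M$, therefore,
$$
\sum_{j=0}^{M-1}\ell_j\le(C_0+1)\log\frac{\phi(e^M)}{\phi(1)}\le(C_0+1)\log\Big(1+\frac{dM}\eta\Big).
$$
The right side is at most $M/2$ for $M=\lceil C_1\log(2d/\eta)\rceil$, if the absolute constant $C_1$ is large enough. Choose $C$ so that $e^M\le L$.

Let $s$ be random, with $\log s$ uniform on $[0,M]$. We have shown that $A(sx)$ fails to be $\mathcal D$-stable with probability at least $1/2$. Now take $x=r\rho$ with $\rho\in\mathcal P$. By Fubini's theorem there is a fixed $s\in[1,L]$ such that
$$
\Pr\big(A(sr\rho)\text{ is not }\mathcal D\text{-stable}\big)\ge\tfrac12\Pr(\kappa_{\mathcal D'}(r\rho)\ge1).
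$$
The left side is at most $p_{\mathcal D}(Lr)$. ∎

**Theorem 4.** *Let $\mathcal D,\mathcal D'$ be $\eta$-separated, with $\mathcal D'$ semialgebraic, and let $0<\varepsilon\le1/32$. Run the algorithm for $\mathcal D'$. With probability at least $1-\beta$,*
$$
\frac{r_{\mathcal D}(\varepsilon)}{56\,(2d/\eta)^C\,\Lambda}\le\hat r\le r_{\mathcal D'}(\varepsilon).
$$

*Proof.* The second inequality is part of Theorem 3. The first is trivial if $\hat\tau=\infty$. Otherwise, (11) for $\mathcal D'$ and Lemma 5 give $p_{\mathcal D}(L\Lambda\hat\tau)\ge3\varepsilon/2>\varepsilon$. ∎

## 6 Limits of polynomial-time approximation

In this section $\mathcal D$ is the open unit disc. A *linear pencil* is a matrix $A(\rho)=\sum_i\rho_iA_i$. For linear pencils the two margins coincide.

**Theorem 5.** *Fix $0<\varepsilon\le1/2$. It is NP-hard to approximate $r_{\mathcal D}(\varepsilon)$ within a factor $\frac1{100}\sqrt{\varepsilon\log m}$, even for linear pencils with nonnegative rational coefficients and size polynomial in $m$.*

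The idea is as follows. A block of $2^J$ independent variables can carry its variance at any of $J$ dyadic scales, but it must divide that variance among them. The choice of scale encodes one of $J$ symbols. We construct a pencil that has a large spectral radius only if these symbols describe a solution of a hard constraint problem.

### 6.1 From Label Cover to a pencil

A Label Cover instance consists of a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u(e),v(e))$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u(e)$ to that of $v(e)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

We use [16, Corollary 1.4]: *for each constant $c$, it is NP-hard to distinguish value $1$ from value at most $(\log N)^{-c}$, for instances with $|U|,|V|,|\mathcal E|,|\Sigma|\le N$.* Edge weights $\omega_e$ summing to one, if present, can be replaced by $\lfloor2|\mathcal E|\omega_e\rfloor$ parallel edges. This preserves value $1$ and at most doubles the value. We may assume that $N$ is large.

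Let $J\ge2$ be a power of two, bounded by a fixed power of $\log N$. It is then NP-hard to distinguish value $1$ from value at most $J^{-3}$. Identify the field $\mathbb F_J$ with $\{1,\dots,J\}$ as a set. Embed $\Sigma$ in $\mathbb F_J^k$, with $k$ minimal subject to $J^k\ge N$. Let $H$ be the set of linear forms on $\mathbb F_J^k$, so that $N\le|H|\le NJ$.

A *selector* is a list $S_1,\dots,S_J$ of homogeneous polynomials in $\ell$ variables, of a common degree $g\ge2$, that are nonnegative on $\mathbb R^\ell$. They must be given by formulas of size polynomial in $N$, built from rational multiples of variables by products and by sums of terms of equal degree. Put
$$
a_j=S_j^{2/g},\qquad w=\sum_{j=1}^Ja_j.
$$
Introduce a block $x_{u,h}\in\mathbb R^\ell$ of variables for each $(u,h)\in U\times H$. The number of variables is $m=|U||H|\ell$.

**Lemma 6.** *From an instance and a selector one can construct, in polynomial time, a linear pencil $A$ with the following properties for all real $x$.*

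*(a) If a labeling satisfies every edge and gives $u\in U$ the label $\alpha_u$, then*
$$
(\operatorname{spr}A(x))^2\ge\operatorname{gm}_{e,h}\,a_{h(\alpha_{u(e)})}(x_{u(e),h}).
$$

*(b) If the value is at most $J^{-3}$, then*
$$
(\operatorname{spr}A(x))^2\le\frac8J\operatorname{avg}_{e,h}\,w(x_{u(e),h}).
$$

*The pencil has nonnegative coefficients if the formulas for the selector do.*

*Proof.* Define
$$
P(x)=\prod_{v\in V}\ \sum_{\gamma\in\Sigma}\ \prod_{e:\,v(e)=v}\ \sum_{\alpha:\,\pi_e(\alpha)=\gamma}\ \prod_{h\in H}S_{h(\alpha)}(x_{u(e),h}).
$$
Delete the products containing an empty sum. If nothing remains, take $A=0$. Otherwise $P$ is a homogeneous formula of polynomial size and degree $\Delta=g|H||\mathcal E|$.

Represent each leaf of the formula by a weighted edge, each product by a series connection, and each sum by a parallel connection. In the resulting acyclic graph, all paths from source to sink have length $\Delta$, and their weights sum to $P$. Identify the source with the sink, and let $A(x)$ be the weighted adjacency matrix. Every cycle passes through the merged vertex, so $\det(\lambda I-A(x))=\lambda^n-\lambda^{n-\Delta}P(x)$. Thus
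$$
(\operatorname{spr}A(x))^2=P(x)^{2/\Delta}.
$$

Expand the displayed sums in $P$. There is one nonnegative term for each family $(\alpha_e)_{e\in\mathcal E}$ such that $\pi_e(\alpha_e)$ is defined and depends only on $v(e)$. This term, raised to the power $2/\Delta$, equals
$$
\operatorname{gm}_{e,h}\,a_{h(\alpha_e)}(x_{u(e),h}). \tag{14}
$$
This proves (a).

There are at most $N^{|\mathcal E|}$ terms, and $(N^{|\mathcal E|})^{2/\Delta}\le N^{1/N}\le2$. To prove (b), it therefore suffices to bound (14) by $(4/J)\operatorname{avg}_{e,h}w(x_{u(e),h})$.

Write $a_j(x_{u,h})=w(x_{u,h})\,p_u(h,j)$, where $p_u(h,\cdot)$ is a probability vector. Set
$$
\theta_u(\alpha)=\operatorname{avg}_h\,p_u(h,h(\alpha))\in[0,1].
$$
Equip the functions on $H\times\mathbb F_J$ with the inner product $\operatorname{avg}_h\sum_j$. The functions $\mathbf 1_{\{h(\alpha)=j\}}-1/J$, indexed by $\alpha\in\Sigma$, have norm at most one. They are orthogonal, because two distinct labels agree under exactly a fraction $1/J$ of the linear forms. Since $\|p_u\|\le1$, Bessel's inequality gives
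$$
\sum_{\alpha\in\Sigma}\big(\theta_u(\alpha)-1/J\big)^2\le1.
$$
The list $\mathcal L_u=\{\alpha:\theta_u(\alpha)>2/J\}$ therefore has at most $J^2$ elements.

Fix a family $(\alpha_e)$ as above, and let $\varphi$ be the fraction of edges with $\alpha_e\in\mathcal L_{u(e)}$. Label each $v$ by the common value of $\pi_e(\alpha_e)$ on its edges. Label each $u$ by a random element of $\mathcal L_u$, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\varphi/J^2$, so $\varphi\le1/J$. By the arithmetic-geometric mean inequality, (14) is at most
$$
\Big(\operatorname{avg}_{e,h}w(x_{u(e),h})\Big)\operatorname{gm}_e\theta_{u(e)}(\alpha_e)
\le\Big(\operatorname{avg}_{e,h}w(x_{u(e),h})\Big)\Big(\frac2J\Big)^{1-1/J}.
$$
The last factor is at most $4/J$. ∎

### 6.2 Encoding symbols by scales

*Proof of Theorem 5.* Choose $J$ with $\frac12\log_2N<J\le\log_2N$, and let $\ell=2^J$. Then $N\le m\le N^4$, so $J\ge\frac18\log_2m$. For $1\le j\le J$, partition $\{1,\dots,\ell\}$ into a family $\mathcal G_j$ of groups of size $2^j$. Define
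$$
S_j(x)=\prod_{G\in\mathcal G_j}\Big(\sum_{i\in G}(2^{-j}x_i^2)^J\Big)^{2^j}.
$$
These polynomials form a selector of degree $g=2J\ell$, with formulas of size $O(J\ell^2)$. Since $2^{j/J}\le2$,
$$
\operatorname{gm}_{G\in\mathcal G_j}\max_{i\in G}2^{-j}x_i^2\ \le\ a_j(x)\ \le\ 2\operatorname{gm}_{G\in\mathcal G_j}\max_{i\in G}2^{-j}x_i^2. \tag{15}
$$
Let $A$ be the pencil of Lemma 6.

*Instances of value at most $J^{-3}$.* Let $\Gamma_s$ be the geometric mean of the $s$ largest numbers among $x_1^2,\dots,x_\ell^2$. The maxima in (15) occur at $s=\ell/2^j$ distinct coordinates, and $\Gamma_s$ is nonincreasing in $s$. Hence
$$
a_j(x)\le\frac{2s}\ell\,\Gamma_s\le\frac4\ell\sum_{s/2<i\le s}\Gamma_i.
$$
The ranges of summation are disjoint for different $j$. Carleman's inequality, $\sum_i\Gamma_i\le e\sum_ix_i^2$, gives
$$
w(x)\le4e\|x\|^2/\ell.
$$
By Lemma 6(b), $\mathbb E(\operatorname{spr}A(\rho))^2\le32e/J<87/J$ for every $\rho\in\mathcal P$. Markov's inequality yields
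$$
r_{\mathcal D}(\varepsilon)\ge\sqrt{\varepsilon J/87}. \tag{16}
$$

*Instances of value $1$.* Take a satisfying labeling. In the block $(u,h)$, put $j=h(\alpha_u)$ and
$$
\rho_i=\pm\,2^{(j-1)/2}\min\big(1,(2^jY_i)^{-1}\big).
$$
All signs are fair, all $Y_i$ are uniform on $[0,1]$, and all these choices are independent. Then $\mathbb E\rho_i=0$ and $\mathbb E\rho_i^2\le2^{j-1}(2^{-j}+2^{-j})=1$, so $\rho\in\mathcal P$.

For a group $G\in\mathcal G_j$ of this block, let $Z_G=2^j\min_{i\in G}Y_i$. We have $\mathbb EZ_G=2^j/(2^j+1)<1$ and
$$
\max_{i\in G}2^{-j}\rho_i^2=\tfrac12\min(1,Z_G^{-2})\ge\tfrac12e^{-Z_G}.
$$
By (15) and Lemma 6(a), $(\operatorname{spr}A(\rho))^2\ge\frac12e^{-Z}$, where $Z$ is a fixed convex combination of the variables $Z_G$ from all blocks. With probability greater than $1/2$ we have $Z<2$, and then $\operatorname{spr}A(\rho)>1/4$. Therefore
$$
r_{\mathcal D}(\varepsilon)\le4. \tag{17}
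$$

The ratio between (16) and (17) is at least $\frac14\sqrt{\varepsilon\log_2m/696}$, which exceeds $\frac1{100}\sqrt{\varepsilon\log m}$. ∎

### 6.3 The role of the assumptions

Other selectors show that the approximation factor depends on the choice of the class $\mathcal P$.

**Theorem 6.** *Fix $0<\varepsilon\le1/2$ and $c>0$. The Schur stability margin of a linear pencil is NP-hard to approximate within $(\log m)^c$ if $\mathcal P$ is replaced by any of the following classes:*

1. *all laws on $[-1,1]^m$, which gives the deterministic robust margin;*
2. *all centered laws with variances at most one and arbitrary dependence, either on $\mathbb R^m$ or on $[-1,1]^m$;*
3. *the members of $\mathcal P$ supported on $[-1,1]^m$.*

*Proof.* Take $J$ of order $(\log N)^{4c+1}$, and let $\chi_1,\dots,\chi_J\in\{\pm1\}^J$ be the rows of a Hadamard matrix.

For classes 1 and 2, use $\ell=J$ and $S_j(x)=(\chi_j^\top x/J)^2$. Then $w(x)=\|x\|^2/J$. If the value is at most $J^{-3}$, Lemma 6(b) and Markov's inequality give a margin of at least $\sqrt{\varepsilon J/8}$. If the value is $1$, set $x_{u,h}=\chi_{h(\alpha_u)}$ and multiply all blocks by one fair sign. This law belongs to each of the classes in 1 and 2, and Lemma 6(a) gives a margin of at most $1$.

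For class 3, use $\ell=2J$ and $S_j(x)=(\chi_j^\top y/J)^2$, where $y_i=x_i^2-x_{J+i}^2$. Now $g=4$ and $a_j=|\chi_j^\top y|/J$. On the cube, $\sum_ja_j^2\le1$, so $w\le\sqrt J$. If the value is at most $J^{-3}$, the margin is at least $J^{1/4}/\sqrt8$. If the value is $1$, we can make $y=\chi_{h(\alpha_u)}$ in each block by setting one coordinate of each pair to zero and the other to an independent fair sign. The margin is then at most $1$.

In both constructions $\log m=O(\log N)$, so the gap exceeds $(\log m)^c$ for large $N$. ∎

Finally, for general polynomial matrices one cannot dispense with both the complex gain of Theorem 3 and the enlargement of Theorem 4.

**Proposition 1.** *Fix $0<\varepsilon<1/2$. For $n=1$ and $d=4$, it is NP-hard to approximate $r_{\mathcal D}(\varepsilon)$ within a factor $2^m$.*

*Proof.* The Partition problem asks whether a given $c\in\mathbb Z^m$ is orthogonal to some sign vector $s$. Put
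$$
f(x)=\sum_i(x_i^2-1)^2+(c^\top x)^2,\qquad A(x)=1-f(x)/B.
$$
Here $R=2^{m+1}m$, and $B$ is an integer of polynomial bit length exceeding the maximum of $f$ on the ball of radius $R\sqrt{m/\varepsilon}$. In particular $A(0)$ is stable.

If no such $s$ exists, then $f>0$ everywhere and $A$ is stable on this ball. Markov's inequality gives $r_{\mathcal D}(\varepsilon)\ge R$.

If $s$ exists, let $x_i$ independently equal $s_i$ with probability $1-1/(2m)$, and $-(2m-1)s_i$ otherwise. These variables are centered, with variance $2m-1$. With probability at least $1/2$ we have $x=s$, and then $A(x)=1$. Hence $r_{\mathcal D}(\varepsilon)\le\sqrt{2m}<2^{-m}R$. ∎

## 7 Conclusions

For independent parameters described by means and variance bounds, one Student law gives a safe lower bound on the $\mathcal D$-stability margin of every nominally stable polynomial matrix. At any fixed risk $\varepsilon\le1/32$, the best factor achievable in randomized polynomial time is $\Theta(\sqrt{\log m})$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds both for the complex-gain margin of general polynomial matrices and for the ordinary Schur margin of linear pencils.

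The numerical constants have not been optimized, and we have not determined the best dependence on $d/\eta$ in Theorem 4. If the support is also known, the computed margin remains safe. Theorem 6 shows that, under the same complexity assumption, no efficient method can then guarantee a polylogarithmic factor.

## Appendix

### A Proof of Lemma 2

Let $\mu$ be the Riesz measure of $u$. The mean of $u$ on $|z|=r$ is a nondecreasing convex function of $\log r$, with right derivative $\mu(\{|w|\le r\})$. The growth condition therefore gives $\mu(\mathbb C)\le d$.

Let $u_0(z)$ be the integral in (3). Its integrand is at most $\frac12\log(1+|z|^2)$, and has mean at least $-\frac12\log2$ on every circle $|z|=r\ge1$. Hence $u_0$ is subharmonic, is not identically $-\infty$, and has Riesz measure $\mu$. By Weyl's lemma, $u=u_0+h$ with $h$ harmonic.

The means of $|u|$ and $|u_0|$ on $|z|=r$ are $O(\log r)$. The same then holds for $|h|$, so $h$ is constant. By (2), $\mathbb Eu_0(\zeta_1)=0$, which identifies the constant. ∎

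### B Finite precision

We use two standard facts about semialgebraic sets in a fixed number of real variables [21]. The number of connected components is polynomially bounded in the number and degrees of the defining polynomials. Also, quantifier elimination over rational data takes polynomial time.

Fix a finite $r$ and all coordinates of $x$ except $x_i$. The set $\{x_i:\tau(x)\le r\}$ is the projection of
$$
\{(x_i,t,\lambda)\in\mathbb R\times\mathbb C^2:\ |t|\le r,\ \lambda\notin\mathcal D,\ \det(\lambda I-A(tx))=0\}.
$$
It is therefore a union of at most $\nu$ intervals, where $\nu$ is polynomial in the input size and does not depend on $r$ or on the other coordinates.

Let the $\tilde T_i$ be independent, with distribution functions uniformly within $\varepsilon/(2m\nu)$ of that of $T_i$. One can take $\tilde T_i$ uniform on $2^b$ rational approximations to equally spaced quantiles of $T_i$, with $b=O(\log(m\nu/\varepsilon))$. Replacing one coordinate of $T$ by the corresponding coordinate of $\tilde T$ changes the probability of $\{\tau\le r\}$ by at most $\varepsilon/m$. Replacing them one after another proves (9).

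For rational $x$, the bivariate polynomial $\det(\lambda I-A(tx))$ can be computed in polynomial time by interpolation. Eliminating $t$ and $\lambda$ from the conditions above, now with $r$ free, gives $\tau(x)$ as a real algebraic number or shows that it is infinite. Such numbers can be compared in polynomial time.
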